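# ONE HALFSPACE SUFFICES: THE NECESSITY OF GAUSSIAN WIDTH IN CONTEXTUAL LINEAR BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian width has served as a sufficient measure of exploration in linear bandits. GWidExplore (Anonymous, 2027) obtains $\widetilde O(d\sqrt T)$ regret by reducing the whitened width of action sets cut by halfspaces. On a fixed action set, however, adaptive sampling can beat the width by a polynomial factor (Maiti et al., 2026). We ask when width is necessary, and show that one changing halfspace is enough. For every class of convex action sets, a learner for the sets cut by one halfspace yields a deterministic design rule whose cumulative width is at most the learner's regret plus $\sqrt{dT}$, up to logarithms. With known linear prices in place of cuts, the bound becomes a characterization. For every convex body in standard position and every $T\ge d^3$, minimax regret equals the value of a noiseless width game, up to logarithms. The characterization extends to general linear Gaussian feedback. The proof builds the cuts and prices from independent copies of the learner's own posterior mean.

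## 1 INTRODUCTION

In a contextual linear bandit, the learner picks $X_t$ from a set $A_t\subseteq\mathbb R^d$ and observes $\langle\theta,X_t\rangle$ with noise. Often the feasible decisions stay the same and the context is only a budget or a list of known costs. A network keeps its routes while its tolls change, for example. The worst-case rate $d\sqrt T$ (Dani et al., 2008) says little about how hard a particular problem of this kind is.

GWidExplore (Anonymous, 2027) measures uncertainty by the whitened width
$$w_V(A)=\mathbb E\max_{x,y\in A}\langle V^{-1/2}G,x-y\rangle,\qquad G\sim N(0,I),$$
where $V$ is a design matrix. It cuts the action set by a halfspace when the width is small and explores otherwise. This invites a converse question. *Must every good learner reduce the width, whatever the geometry of the action sets?*

There is a reason to doubt it. Take a union of orthogonal balls. The width is small only when every ball has been learned, but a learner can locate one good ball cheaply and ignore the others (Maiti et al., 2026). A lower bound has to rule out this strategy and its analogues on every other set.

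We show that a single halfspace, changing obliviously from round to round, rules them all out. Thus width and regret bound each other with one extra cut in each direction. Prices give a sharper statement because two prices add to one price, whereas two cuts do not merge. Section 3 states the results, Section 4 gives the matching algorithm, and Section 5 explains the lower bounds. The appendices contain the proofs.

## 2 Related work

**Gaussian width and experimental design.** Katz-Samuels et al. (2020) and Wagenmaker et al. (2021) obtain upper bounds from width-minimizing designs. Our game is an online version of the latter's trade-off between gaps and width. Its loss contains the Gaussian Jensen gap that Gopalan (2026) uses as a potential. Maiti et al. (2026) prove a width lower bound for non-adaptive identification, using a Gaussian prior matched to the design, and show that it fails for adaptive algorithms. We use the same kind of prior. Our bounds hold for all learners.

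**Regret for a given geometry.** Sharp rates are known for particular domains (Shamir, 2015), for ellipsoids (Zhang et al., 2025), and for worst-case menus of a given size (Li et al., 2019; Jin, 2026). Kirschner et al. (2020) classify finite linear partial monitoring games by the exponent of $T$. The upper and lower bounds of Foster et al. (2021) apply generally but differ by an estimation term, which here can be polynomial in $d$. Our gap is polylogarithmic.

**Layering and comparison arguments.** Our algorithm adapts the layers of Auer (2002) and the width test of GWidExplore. Oblivious contexts that depend on $\theta$ appear in the lower bound of Li et al. (2019). Our main lemma combines a hybrid argument (Goldwasser and Micali, 1984) with Maurey's device of completing a martingale to a Gaussian (see Eldan and Lehec, 2014).

## 3 Problem Setup and Main Results

**Notation.** Let $\mathbb B^d$ be the Euclidean unit ball. For a compact set $A$ and an objective $c$, let $h(c)=\max_{x\in A}\langle c,x\rangle$, with a measurably chosen maximizer $x_c$. Put
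$$\Delta_c(x)=h(c)-\langle c,x\rangle,\qquad f_c(z)=h(c+z)-\langle c+z,x_c\rangle=\max_{x\in A}\{\langle z,x-x_c\rangle-\Delta_c(x)\}.$$
For $A\subseteq\mathbb B^d$, the function $f_c$ is nonnegative, convex and 2-Lipschitz, and $f_c(0)=0$.

The letter $C$ denotes universal constants. Let $T\ge2$ and $\Lambda=\lceil C_0\log(2dT)\rceil$. A quantity is *negligible* if it is at most $C(dT\Lambda)^Ce^{-\Lambda/C}$. We choose the universal constant $C_0$ so that $\Lambda\ge40$ and every negligible quantity below is at most $\beta:=T^{-2}$.

**Protocol.** The learner knows a class $\mathcal A$ of nonempty compact subsets of $\mathbb B^d$. In round $t$ it sees $A_t\in\mathcal A$ and a price vector $p_t$, plays $X_t\in A_t$, and earns $\langle\theta+p_t,X_t\rangle$. Learners are measurable in their real-valued inputs.

**Assumption 3.1 (Oblivious bounded instance).** The parameter $\theta\in\mathbb B^d$, the sets $A_t$ and the prices $p_t\in\mathbb B^d$ are fixed before play.

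**Assumption 3.2 (Linear Gaussian feedback).** The learner observes $Y_t=M(X_t)\theta+\eta_t$. The $\eta_t$ are independent standard Gaussian vectors, and $M$ is a known measurable matrix-valued map with $\|M(x)\|_{\rm op}\le1$.

Bandit feedback is the case $M(x)=x^\top$. Semi-bandit feedback, feedback graphs and full information are other cases. A *design* is a distribution $\pi$ on actions, and we write $S(\pi)=\mathbb E_\pi M(x)^\top M(x)$.

**Regret.** Let $R^{\rm p}_T(\mathcal A)$ be the minimax value of $\mathbb E\sum_t\Delta_{\theta+p_t}(X_t)$. Let $R_T(\mathcal A)\le R_T^{\rm p}(\mathcal A)$ be the usual minimax regret, with all prices zero. Write $\mathcal A^+$ for the class of nonempty sets $A\cap\{x:\langle v,x\rangle\ge r\}$ with $A\in\mathcal A$.

**Definition 3.3 (Width games).** Start from $V_1=\lambda I$. In round $t$, a player sees $A_t\in\mathcal A$ and $c_t\in\mathbb B^d$, chooses a design $\pi_t$ on $A_t$, and pays
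$$\mathbb E_{\pi_t}\Delta_{c_t}(x)+\mathbb E f_{c_t}(V_t^{-1/2}G).\tag{3.1}$$
Then $V_{t+1}=V_t+S(\pi_t)$. Let $\mathcal G_T(\mathcal A;\lambda)$ be the infimum, over deterministic online strategies, of the worst-case total payment. Define $\mathcal W_T(\mathcal A;\lambda)$ in the same way, with no $c_t$ and with payment $w_{V_t}(A_t)$.

These games have no unknown parameter and no observations. At $c_t=0$, the payment (3.1) equals $w_{V_t}(A_t)/2$.

**Main results.**

**Theorem 3.4 (One halfspace).** *Under bandit feedback, every class $\mathcal A$ of convex sets satisfies*
$$\text{(i)}\quad \mathcal W_T(\mathcal A;d)\le C\Lambda^5\big(R_T(\mathcal A^+)+\sqrt{dT}\big),\qquad\text{(ii)}\quad R_T(\mathcal A)\le C\Lambda^3\big(\mathcal W_T(\mathcal A^+;1)+1\big).$$

**Theorem 3.5 (Prices).** *For every class $\mathcal A$ and every feedback map $M$,*
$$\text{(i)}\quad \mathcal G_T(\mathcal A;d)\le C\Lambda^5\big(R^{\rm p}_T(\mathcal A)+1\big),\qquad\text{(ii)}\quad R^{\rm p}_T(\mathcal A)\le C\Lambda^2\big(\mathcal G_T(\mathcal A;1)+1\big).$$
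*(iii) If each $A\in\mathcal A$ supports a design with $S(\pi)\succeq I/\kappa$, then $\mathcal G_T(\mathcal A;1)\le\mathcal G_T(\mathcal A;d)+4\lceil\kappa d\rceil$.*

Under bandit feedback, say that a convex body $K\subseteq\mathbb B^d$ is in *standard position* if it supports a design with $S(\pi)=I/d$. Every full-dimensional body has such a linear image (Kiefer and Wolfowitz, 1960). Identify $K$ with the class $\{K\}$, and let $\gamma(K)=\inf_\pi w_{S(\pi)}(K)^2$, over designs on $K$ with $S(\pi)\succ0$.

**Corollary 3.6 (Every convex body).** *Let $K$ be in standard position, with $d\ge2$ and bandit feedback.*

*(i) For $T\ge d^3$, the quantities $R_T^{\rm p}(K)+1$ and $\mathcal G_T(K;d)$ agree within a factor $C\Lambda^5$.*

*(ii) For $T\ge d^2$, both $R_T(K^+)$ and $R^{\rm p}_T(K)$ are at least $\sqrt{\gamma(K)T}/(C\Lambda^5)-\sqrt{dT}$.*

**Corollary 3.7 (Explicit rates).** *Let $k\ge2$ and $T\ge d^2$. Let $K$ be the convex hull of either*

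*(a) the unit rank-one tensors in $(\mathbb R^k)^{\otimes q}$, so that $d=k^q$; or*

*(b) the unit balls of $k$ orthogonal $k$-dimensional subspaces, so that $d=k^2$.*

*Under bandit feedback, $R_T(K^+)$ and $R_T^{\rm p}(K)$ lie between $\sqrt{dkT}/(C\Lambda^5)-\sqrt{dT}$ and $C\Lambda^4\sqrt{dkT}$, where $C$ may depend on $q$. In case (b) with $T=d^2$, both are $\widetilde\Theta(d^{7/4})$, whereas $R_T(K)=\widetilde O(d^{5/3})$.*

*Remark 3.8 (Sharpness and scope).* The last comparison shows that the halfspace in Theorem 3.4(i) and the prices in Theorem 3.5(i) cannot be dropped. We do not characterize regret on a fixed set without cuts or prices. For ill-conditioned classes, a gap between the regularizers $1$ and $d$ remains.

## 4 Algorithm

The algorithm turns any strategy for the game (3.1) into a learner. It runs one copy of the strategy in each of $\Lambda$ layers. Each layer either explores or passes a more accurate objective to the next.

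### 4.1 Notation and Parameters for the Algorithm

Set $H=1000\Lambda$ and $\varepsilon_\ell=2^{1-\ell}$. On the current action set, define the seminorm
$$N_{c,\varepsilon}(z)=\max_{x\in A_t}\frac{|\langle z,x-x_c\rangle|}{\Delta_c(x)+\varepsilon}.$$

**Layer states.** Layer $\ell$ stores the matrix $V_\ell$ of its game, initially $I$. With sums over the rounds in which it has explored, it also stores
$$\widehat V_\ell=I+\sum_i M(X_i)^\top M(X_i),\qquad \hat\theta_\ell=\widehat V_\ell^{-1}\sum_iM(X_i)^\top Y_i.$$

**Algorithm 1** (one round)

1. Set $c\leftarrow p_t$.
2. For $\ell=0,\dots,\Lambda-1$:
   - *Explore* if $\mathbb Ef_c(HV_\ell^{-1/2}G)>\varepsilon_\ell$. Send $(A_t,c/H)$ to copy $\ell$ and receive a design $\pi$. Play $X_t\sim\pi$, record the observation in layer $\ell$, add $S(\pi)$ to $V_\ell$, and end the round.
   - *Refine* otherwise. Let $\tilde\theta$ minimize $N_{c,\varepsilon_\ell}(\tilde\theta-\hat\theta_\ell)$ over $\mathbb B^d$, and set $c\leftarrow p_t+\tilde\theta$.
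3. If no layer explored, play $x_c$.

Before sending $c/H$, we round it to a fixed finite $1/T$-net of $\mathbb B^d$. This changes (3.1) by at most $2/T$ and avoids any regularity assumption on the strategy.

*Remark 4.1 (Endpoint exploration).* Let $\pi_t$ be the law of the maximizer $X$ of $c_t+V_t^{-1/2}G$. The payment is then $\mathbb E\langle V_t^{-1/2}G,X\rangle$. Under bandit feedback this is at most $(d\operatorname{tr}V_t^{-1}S(\pi_t))^{1/2}$, which recovers GWidExplore's rate $\widetilde O(d\sqrt T)$. We make no efficiency claim for optimal strategies.

## 5 Analysis Overview

Set $n=768\Lambda^2$ and $s=\Lambda^{-2}$.

**A learner defines a design strategy.** We run the learner in a random environment and let $\pi_t$ be the unconditional law of its action. The environment gradually reveals $\theta$, leaving a residual $\xi\sim N(0,s^2V_t^{-1})$. A price cancels the revealed part. The learner's data remove only a small fraction of the residual variance *on average*. On any one run, however, it may know a random subspace almost perfectly, and that subspace may contain a good action.

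**Independent copies hide what the learner knows.** Let $m$ be the posterior mean of $\xi$. We add independent copies of $m$ to the price. By matrix concentration, $n$ copies together are dominated by a Gaussian with only $\Lambda$ times the residual covariance. Hence, for some number of copies, one more copy is nearly worthless. The learner's actual knowledge is that additional copy. Knowing all of $\xi$ remains valuable.

**Lemma 5.1 (Masking).** *Let $\xi\sim N(0,\Sigma)$, with $\Sigma\succ0$ and $\operatorname{tr}\Sigma\le s^2$. Suppose that, conditionally on some $\sigma$-field, $\xi\sim N(m,\Sigma-Q)$, where $0\preceq Q\preceq\Sigma$ and $\mathbb EQ\preceq\Sigma/n$. Let $f\ge0$ be convex and 2-Lipschitz, with $f(0)=0$. There are a number $F\ge\mathbb Ef(\xi)$ and a centered random vector $\zeta$, independent of $(\xi,m)$, such that*

*(a) $\mathbb Ef(\zeta+\xi)-\mathbb Ef(\zeta)\ge8F/n-\beta$;*

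*(b) $\mathbb Ef(\zeta+m)-\mathbb Ef(\zeta)\le F/n+\beta$;*

*(c) $\mathbb Ef\big((1+1/\Lambda)(\zeta+\xi)\big)\le2F+2\beta$;*

*(d) $\mathbb E\|\zeta\|^2\le1$, and $\mathbb P(\|\zeta\|>1/3)$ is negligible.*

Parts (a) and (b) bound the width by the regret. Part (c) ensures that the added price does not make informative actions too cheap.

**A cut imitates a price.** By Lagrangian duality, a constraint acts as a price when its threshold is chosen correctly. The correct threshold depends on $\xi$ and would leak information. Convexity lets us miss it by a factor of two, so a random dyadic threshold succeeds with probability of order $1/\Lambda$.

## AI USE STATEMENT

An AI system produced the results and text of this paper. The proofs have not been independently checked.

## A Standard Tools

**Fact A.1 (Gaussian bounds).** Let $Z\sim N(0,\Sigma)$ with $\Sigma\succ0$, and let $Z'$ be a centered Gaussian with covariance at most $\Sigma$. Then $\mathbb Eg(Z')\le\mathbb Eg(Z)$ for convex $g$, and $\mathbb E\exp(\|Z\|^2/(4\operatorname{tr}\Sigma))\le2$. For a seminorm $N$,
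$$N(u)\le2\|u\|_{\Sigma^{-1}}\mathbb EN(Z),\qquad \mathbb P\big(N(Z')>3\sqrt\Lambda\,\mathbb EN(Z)\big)\le e^{-\Lambda}.$$

The first two bounds follow from Jensen's inequality. For the others, $g\mapsto N(\Sigma^{1/2}g)$ has Lipschitz constant at most $\sqrt{\pi/2}\,\mathbb EN(Z)$, and Gaussian concentration applies (Boucheron et al., 2013).

**Fact A.2 (Matrix Chernoff bounds).** Let $0\preceq B_i\preceq I$ be adapted $d\times d$ matrices with conditional means $\bar B_i$. Each of the following holds for all $k$ simultaneously, with probability at least $1-de^{-u}$:
$$\sum_{i\le k}B_i\preceq2\sum_{i\le k}\bar B_i+uI,\qquad \sum_{i\le k}\bar B_i\preceq2\sum_{i\le k}B_i+2uI.$$

These follow from the trace-exponential supermartingale of Tropp (2011), using $e^B\preceq I+2B$ and $e^{-B}\preceq I-B/2$.

**Fact A.3 (Elliptical potential).** Under bandit feedback with $\lambda\ge1$, we have $\sum_t(\operatorname{tr}V_t^{-1}S(\pi_t))^{1/2}\le\sqrt{2dT\Lambda}$.

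Indeed, each trace is at most $1$, hence at most twice the increase of $\log\det V_t$. Now apply Cauchy–Schwarz.

## B Proof of the Masking Lemma

Let $(m_i,Q_i)$ be independent copies of $(m,Q)$, and put $U_k=\sum_{i\le k}m_i$ and $P_k=\sum_{i\le k}Q_i$. Let $Z\sim N(0,\Sigma)$ be independent of them. Note that $\mathbb Em=0$ and $\mathbb E\|m\|^2\le s^2$.

**The sum is dominated by a Gaussian.** Computing the characteristic function of $\xi$ by conditioning gives
$$\mathbb E\exp\big(\mathrm i\langle u,m\rangle+\tfrac12u^\top Qu\big)=1\qquad(u\in\mathbb R^d).$$
So $\exp(\mathrm i\langle u,U_k\rangle+\frac12u^\top P_ku)$ is a martingale with mean one.

Let $\tau$ be the first $k$ with $P_k\not\preceq(\Lambda-1)\Sigma$. Then $P_{k\wedge\tau}\preceq\Lambda\Sigma$. For an independent standard Gaussian $G$, optional stopping shows that
$$U_{k\wedge\tau}+(\Lambda\Sigma-P_{k\wedge\tau})^{1/2}G$$
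has the characteristic function of $N(0,\Lambda\Sigma)$. By conditional Jensen,
$$\mathbb Eg(U_{k\wedge\tau})\le\mathbb Eg(\sqrt\Lambda Z)\quad\text{for every convex }g.\tag{B.1}$$

Apply Fact A.2 to $\Sigma^{-1/2}Q_i\Sigma^{-1/2}$. Since $n\mathbb EQ\preceq\Sigma$, it gives $\mathbb P(\tau\le n)\le de^{3-\Lambda}$. Each $m_i$ is independent of $\{\tau<i\}$, so $\mathbb E\|U_k-U_{k\wedge\tau}\|\le nde^{3-\Lambda}$ for $k\le n$. Therefore
$$\mathbb Eg(U_k)\le\mathbb Eg(\sqrt\Lambda Z)+\beta\quad\text{for }k\le n\text{ and convex 4-Lipschitz }g.\tag{B.2}$$

**Choosing the scale.** Let $\Phi(v)=\mathbb Ef(\sqrt vZ)$. This function is nondecreasing, and $\Phi(v/4)\le\Phi(v)/2$. Define
$$v_0=4\Lambda,\qquad v_{j+1}=(1+1/\Lambda)^2(v_j+\Lambda+1).$$
Then $v_\Lambda\le e^2(\Lambda^2+5\Lambda)\le16\Lambda^2$, so $\Phi(v_\Lambda)\le8\Lambda s\le1$.

The numbers $\Phi(v_j)+\beta$ lie in $[\beta,2]$ and cannot double $\Lambda$ times. Hence some $j<\Lambda$ satisfies
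$$\Phi(v_{j+1})\le2\Phi(v_j)+\beta.\tag{B.3}$$
Set $v=v_j$ and $F=\Phi(v)\ge\Phi(1)=\mathbb Ef(\xi)$.

**Choosing the number of copies.** Let $a_k=\mathbb Ef(\sqrt vZ+U_k)$. We have $a_0=F$, and (B.2) and (B.3) give $a_n\le\Phi(v+\Lambda)+\beta\le2F+2\beta$. So some $k<n$ has $a_{k+1}-a_k\le F/n+\beta$. Define
$$\zeta=\sqrt vZ+U_k.$$
This proves (b). By (B.2), the left side of (c) is at most $\Phi(v_{j+1})+\beta$, which proves (c).

For (a), consider the convex function $\varphi(\sigma)=\mathbb Ef(\sigma Z+U_k)$. Jensen's inequality gives $\varphi(\sqrt v)\ge F$. Since $v\ge4\Lambda$, (B.2) gives $\varphi(0)\le\Phi(\Lambda)+\beta\le F/2+\beta$. Thus
$$\varphi(\sqrt{v+1})-\varphi(\sqrt v)\ge\frac{\sqrt{v+1}-\sqrt v}{\sqrt v}\Big(\frac F2-\beta\Big)\ge\frac F{6v}-\beta\ge\frac{8F}n-\beta.$$
The left side is the difference in (a).

Finally, $\mathbb E\|\zeta\|^2\le(v+n)s^2\le1$. By (B.1), $\sqrt vZ+U_{k\wedge\tau}$ is dominated in convex order by a centered Gaussian whose covariance has trace at most $16/\Lambda^2$. Fact A.1 and Markov's inequality give
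$$\mathbb P(\|\zeta\|>1/3)\le2e^{-\Lambda^2/576}+de^{3-\Lambda}.\qquad\blacksquare$$

## C Lower Bounds

### C.1 The random environment

Fix a learner with worst-case expected regret $R$, and fix an input sequence for the game with $\lambda=d$. We define designs $\pi_t$ and a random environment by induction on $t$. Each $\pi_t$ will be deterministic and will depend only on the first $t$ inputs. The construction is therefore an online strategy.

Draw $\theta\sim N(0,s^2I/d)$. Once $\pi_i$ is defined, introduce the auxiliary observation
$$O_i=s^{-1}S(\pi_i)^{1/2}\theta+G_i,$$
with independent standard Gaussian $G_i$. Put $\mu_t=\mathbb E[\theta\mid O_1,\dots,O_{t-1}]$. Then
$$\xi_t:=\theta-\mu_t\sim N(0,\Sigma_t),\qquad\Sigma_t=s^2V_t^{-1},\qquad\operatorname{tr}\Sigma_t\le s^2.$$

The context in round $t$ will be a function of $\mu_t$ and fresh independent draws. The whole instance is thus independent of the learner's random seed and of the feedback noise. It is a mixture of oblivious instances.

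Let $\mathcal F_t$ be generated by the seed and by all auxiliary observations, context draws and feedback from rounds before $t$. Every observation is linear in $\theta$, with coefficients determined by earlier information. Gaussian conjugacy gives
$$\xi_t\mid\mathcal F_t\sim N\big(m_t,(\Sigma_t^{-1}+J_t)^{-1}\big),\qquad J_t=\sum_{i<t}M(X_i)^\top M(X_i),$$
where $m_t=\mathbb E[\xi_t\mid\mathcal F_t]$. The matrix $Q_t=\Sigma_t-(\Sigma_t^{-1}+J_t)^{-1}$ satisfies $0\preceq Q_t\preceq\Sigma_t$ and $Q_t\preceq\Sigma_tJ_t\Sigma_t$.

In both constructions below, $\pi_i\ge\frac12\operatorname{Law}(X_i)$. Hence $\mathbb EJ_t\preceq2V_t$, and
$$\mathbb EQ_t\preceq2s^2\Sigma_t\preceq\Sigma_t/n.$$
So Lemma 5.1 applies in every round. We now drop the index $t$ where possible and write $r_t$ for the instantaneous regret.

### C.2 Proof of Theorem 3.5(i)

Given the input $(A,c)$, put $b=sc$ and apply Lemma 5.1 to $f=f_b$. Draw a fresh $\zeta$ and show $A$ with the price
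$$p=b-\mu+\zeta.$$
If a price falls outside $\mathbb B^d$, let the learner act arbitrarily from then on. Set $\pi_t=\operatorname{Law}(X_t)$.

By Fact A.1 and part (d), the probability that $\theta$ or any price leaves $\mathbb B^d$ is negligible. Also $\mathbb Er_t^2\le4\mathbb E\|\theta+p\|^2\le C$. Cauchy–Schwarz on the exceptional event gives $\sum_t\mathbb Er_t\le R+1$.

The true objective is $b+z$, where $z=\zeta+\xi$. The action $X$ is determined by $\mathcal F_t$ and $\zeta$, so its conditional expected payoff is at most $h(b+\zeta+m)$. Since $\xi$ and $m$ are centered, (a) and (b) yield
$$\mathbb Er_t\ge\mathbb Ef(\zeta+\xi)-\mathbb Ef(\zeta+m)\ge7F/n-2\beta.\tag{C.1}$$

Comparing $X$ with $x_b$ gives $r_t\ge\Delta_b(X)-\langle z,X-x_b\rangle$. Consequently,
$$f\big((1+1/\Lambda)z\big)\ge(1+1/\Lambda)\langle z,X-x_b\rangle-\Delta_b(X)\ge\Delta_b(X)/\Lambda-2r_t.$$
By (c) and (C.1), $\mathbb E\Delta_b(X)+\mathbb Ef(\xi)\le C\Lambda^3(\mathbb Er_t+\beta)$. By homogeneity, the left side is $s$ times the payment (3.1). Summing over $t$ bounds the total payment by $C\Lambda^5(R+1)$, for every input sequence. $\blacksquare$

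### C.3 Proof of Theorem 3.4(i)

Given the convex set $A$, apply Lemma 5.1 to $f=f_0$ and draw a fresh $\zeta$. Put $y=x_\zeta$, $v=\zeta-\mu$ and $u=v/\|v\|$, noting that $v\ne0$ almost surely. Independently draw $\rho$ uniformly from $\{\pm2^{-j}:0\le j\le\Lambda\}$. Show the learner
$$A\cap\{x:\langle u,x-y\rangle\ge\rho\},$$
or $A$ itself if this set is empty. Set $\pi_t=\frac12\operatorname{Law}(X)+\frac12\operatorname{Law}(y)$, which is a design on $A$. As before, $\sum_t\mathbb Er_t\le R+1$.

Define $g(z)=h(\zeta+z)-\langle\zeta+z,y\rangle\ge0$. For $z\in\{\xi,m\}$, independence and centering give $\mathbb Eg(z)=\mathbb Ef(\zeta+z)-\mathbb Ef(\zeta)$. Therefore
$$\mathbb E\big[g(\xi)/2-g(m)\big]\ge3F/n-2\beta.\tag{C.2}$$

Let $x^*=x_{\zeta+\xi}$ and $\rho^*=\langle u,x^*-y\rangle\in[-2,2]$. We designate one grid value $\rho^\circ$ as follows.

- If $|\rho^*|\ge2^{-\Lambda}$, choose $\rho^\circ=\alpha\rho^*$ with $\alpha\in[1/2,1]$.
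- Otherwise, choose $\rho^\circ=-2^{-\Lambda}$ and set $\alpha=1$.

In both cases, the point $x^\circ=y+\alpha(x^*-y)$ lies in $A$ and satisfies
$$\rho^\circ\le\langle u,x^\circ-y\rangle\le\rho^\circ+2^{1-\Lambda}.$$

On the event $\rho=\rho^\circ$, both $x^\circ$ and $X$ satisfy the cut. Since $\theta=\zeta+\xi-v$, on this event
$$\begin{aligned}r_t&\ge\langle\zeta+\xi,x^\circ-y\rangle-\langle\zeta+\xi,X-y\rangle+\langle v,X-x^\circ\rangle\\&\ge g(\xi)/2-g(m)-|\langle\xi-m,X-y\rangle|-2^{1-\Lambda}\|v\|.\end{aligned}$$
Off the event, $r_t\ge0$. The event has probability $1/(2\Lambda+2)$ conditionally on $(\zeta,\xi,\mu,m)$, and $\mathbb E\|v\|\le2$. So (C.2) gives
$$\mathbb Er_t\ge\frac{3F/n-3\beta}{2\Lambda+2}-\mathbb E|\langle\xi-m,X-y\rangle|.$$

Conditionally on $(\mathcal F_t,\zeta,\rho)$, the points $X$ and $y$ are fixed, and $\xi-m$ is centered with covariance at most $s^2V_t^{-1}$. The last expectation is therefore at most $2s(\operatorname{tr}V_t^{-1}S(\pi_t))^{1/2}$. Since $F\ge\mathbb Ef(\xi)=s\,w_{V_t}(A)/2$, we obtain
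$$w_{V_t}(A_t)\le C\Lambda^5(\mathbb Er_t+\beta)+C\Lambda^3\big(\operatorname{tr}V_t^{-1}S(\pi_t)\big)^{1/2}.$$
Sum over $t$ and apply Fact A.3. $\blacksquare$

## D Upper Bounds

### D.1 Proof of Theorem 3.5(ii)

Run Algorithm 1 with a strategy whose total payment is at most $\mathcal G_T(\mathcal A;1)+1$. Payments are nonnegative, so this bound also holds for shorter input sequences.

**Confidence.** Assign independent noise vectors to all round–layer pairs. Fix $\ell$, and condition on all sampling randomness and on the noise of layers below $\ell$. This determines the objectives reaching layer $\ell$, its decisions, its actions and its matrices. Its own noise remains independent standard Gaussian. Thus $\hat\theta_\ell-\theta$ equals $-\widehat V_\ell^{-1}\theta$ plus a centered Gaussian with covariance at most $\widehat V_\ell^{-1}$.

By Fact A.2, $V_\ell\preceq3\Lambda\widehat V_\ell$ throughout the run, except with negligible probability. This event is determined by the conditioning.

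The definition of $f_c$ gives $N_{c,\varepsilon}(z)\le1+(f_c(z)+f_c(-z))/\varepsilon$. Hence, whenever layer $\ell$ refines, $\mathbb EN_{c,\varepsilon_\ell}(V_\ell^{-1/2}G)\le3/H$. Apply Fact A.1 with $\Sigma=3\Lambda V_\ell^{-1}$. The bias has $\Sigma^{-1}$-norm at most one, so with conditional probability at least $1-e^{-\Lambda}$,
$$N_{c,\varepsilon_\ell}(\hat\theta_\ell-\theta)\le(2+3\sqrt\Lambda)\frac{3\sqrt{3\Lambda}}H\le\frac1{32}.$$
Because $\theta\in\mathbb B^d$, the projection step then gives $N_{c,\varepsilon_\ell}(\tilde\theta-\theta)\le1/16$. By a union bound, this holds at every refinement except with negligible probability.

**Accuracy.** Let $a=\theta+p_t$. Call $c$ *$\varepsilon$-accurate* if $\Delta_a\le2\Delta_c+\varepsilon$ and $\Delta_c\le2\Delta_a+\varepsilon$ on $A_t$. The initial objective $p_t$ is $2$-accurate.

Suppose that $c$ is $\varepsilon$-accurate and that the next objective $c'$ satisfies $N_{c,\varepsilon}(c'-a)\le1/16$. For $x,y\in A_t$,
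$$|\langle c'-a,x-y\rangle|\le\tfrac18\big(\Delta_a(x)+\Delta_a(y)\big)+\tfrac14\varepsilon.$$
Taking $y=x_a$ and then $y=x_{c'}$ gives
$$\tfrac78\Delta_a-\tfrac14\varepsilon\le\Delta_{c'}\le\tfrac98\Delta_a+\tfrac14\varepsilon.$$
So $c'$ is $\varepsilon/2$-accurate. By induction, the objective reaching layer $\ell$ is $\varepsilon_\ell$-accurate.

**Regret.** Accuracy is determined before $X_t$ is drawn. An exploration with an accurate objective has conditional expected regret at most
$$2\mathbb E_\pi\Delta_c+\varepsilon_\ell\le2\big(\mathbb E_\pi\Delta_c+\mathbb Ef_c(HV_\ell^{-1/2}G)\big).$$
The right side is $2H$ times the payment at $c/H$. Summing over the $\Lambda$ copies, with the rounding errors, gives at most $2H\Lambda(\mathcal G_T(\mathcal A;1)+3)$. A round without exploration costs at most $\varepsilon_\Lambda$. No round costs more than $4$, so failures contribute a negligible amount. $\blacksquare$

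### D.2 Proof of Theorem 3.5(iii)

Necessarily $\kappa\ge1$. Use the given designs for the first $\lceil\kappa d\rceil$ rounds. During these rounds $V_t\succeq(t/\kappa)I$, so round $t$ costs at most $2+\sqrt{\kappa d/t}$. The total is at most $4\lceil\kappa d\rceil$. Afterwards $V_t\succeq dI$, and we run a strategy for $\lambda=d$. By Fact A.1, a larger matrix cannot increase its payments. $\blacksquare$

### D.3 Proof of Theorem 3.4(ii)

We convert a strategy for $\mathcal W_T(\mathcal A^+;1)$ into one for $\mathcal G_T(\mathcal A;1)$. Given $(A,c)$ and the current matrix $V$, let $A_\varepsilon=\{x\in A:\Delta_c(x)\le\varepsilon\}\in\mathcal A^+$. Choose the least $\varepsilon\in\{2^j/T:j\ge0\}$ with $3\sqrt\Lambda\,w_V(A_\varepsilon)\le\varepsilon$. Use the design that the strategy returns for $A_\varepsilon$. Minimality gives
$$\varepsilon\le1/T+6\sqrt\Lambda\,w_V(A_\varepsilon).$$

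Let $z=V^{-1/2}G$. By Fact A.1, with probability at least $1-e^{-\Lambda}$ we have $\langle z,x-x_c\rangle\le\varepsilon$ on $A_\varepsilon$. If $\Delta_c(x)>\varepsilon$, convexity puts $x_c+\varepsilon(x-x_c)/\Delta_c(x)$ in $A_\varepsilon$, and so $\langle z,x-x_c\rangle\le\Delta_c(x)$. Thus $f_c(z)\le\varepsilon$ on this event. Always $f_c(z)\le2\|G\|$, so the payment is at most $2\varepsilon+\beta$.

It follows that $\mathcal G_T(\mathcal A;1)\le C\sqrt\Lambda(\mathcal W_T(\mathcal A^+;1)+1)$. With Theorem 3.5(ii),
$$R_T(\mathcal A)\le R^{\rm p}_T(\mathcal A)\le C\Lambda^3\big(\mathcal W_T(\mathcal A^+;1)+1\big).\tag{D.1}$$
This proves the claim. $\blacksquare$

## E Proofs of the Corollaries

**Corollary 3.6.** In standard position, $dI+\sum_{t\le T}S(\pi_t)=(d^2+T)S(\bar\pi)$ for some design $\bar\pi$ on $K$. This matrix dominates every $V_t$. Hence, for $T\ge d^2$,
$$2\mathcal G_T(K;d)\ge\mathcal W_T(K;d)\ge\sqrt{\gamma(K)T/2}.$$
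Theorems 3.4(i) and 3.5(i) now give (ii).

For independent $x,y\sim\pi$, we have $\mathbb E\|x-y\|^2_{S(\pi)^{-1}}\ge2(d-1)$. Thus $\gamma(K)\ge d/C$, and $\mathcal G_T(K;d)\ge d^2/C$ when $T\ge d^3$. Theorem 3.5 with $\kappa=d$ gives (i). $\blacksquare$

**Corollary 3.7.** In both cases, $K$ is the convex hull of the orbit of a unit vector under a compact orthogonal group acting irreducibly. The groups are $O(k)^q$ and $O(k)\wr S_k$. A symmetric matrix commuting with such a group is scalar, so the invariant design has $S=I/d$.

*Lower bound.* For the same reason, the symmetric part of $\mathbb E[x_GG^\top]$ is $(\mathbb Eh(G)/d)I$. Every design has $\operatorname{tr}S\le1$, and hence $\operatorname{tr}S^{-1/2}\ge d^{3/2}$. Therefore
$$\tfrac12w_S(K)\ge\mathbb E\langle S^{-1/2}G,x_G\rangle\ge\sqrt d\,\mathbb Eh(G)\ge\sqrt{dk}/C.$$
The last step holds because $K$ contains a $k$-dimensional unit ball. Apply Corollary 3.6(ii).

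*Upper bound.* The orbit has a $1/(dT)$-net of size $e^{Ck\Lambda}$. If $A$ is $K$ cut by at most two halfspaces, each extreme point of $A$ is a convex combination of at most three orbit points (Dubins, 1962). These extreme points therefore have a $C/(dT)$-net of size $e^{Ck\Lambda}$. For $V\succeq I$, it follows that
$$w_V(A)\le C\sqrt{k\Lambda}\max_{x\in A}\|x\|_{V^{-1}}+C/T.$$
The strategy that plays a maximizer of this norm pays at most $C\Lambda\sqrt{dkT}$, by Fact A.3. Apply (D.1) to the classes $\{K\}$ and $K^+$.

*No cuts or prices.* Maiti et al. (2026) show that $O(k\log(1/\delta)/\varepsilon^2)$ adaptive samples from a $k$-dimensional unit ball estimate the parameter's norm within $\varepsilon$, with probability $1-\delta$. In case (b), apply this to each ball with $\delta=1/(kT)$, and select the ball with the largest estimate. Estimate its block of $\theta$ within $\varepsilon$ using $O(k^2\Lambda/\varepsilon^2)$ coordinate samples, then play the normalized estimate. The expected regret is $O(d\Lambda/\varepsilon^2+\varepsilon T)$. At $T=d^2$, choosing $\varepsilon=d^{-1/3}$ gives $O(\Lambda d^{5/3})$. $\blacksquare$
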